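\documentclass[final,3p,times]{elsarticle}

\usepackage{hyperref}
\usepackage{amsfonts,amssymb,amsmath,amsthm}

\newcommand{\PP}{{\mathbf P}}
\newcommand{\EE}{{\mathbf E}}
\newcommand{\Z}{\mathbb{Z}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{The threshold for local stability in a stalled Markov chain}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
One component of a discrete-time Markov chain follows an ergodic kernel $P$ on a countable set, except that it stands still whenever a second component, which tends to infinity in probability, has a zero coordinate. For every $P$ we determine which non-increasing bounds on the probability of such a stall at time $n$ force the first component to converge to equilibrium. For a stable Jackson network in discrete time the critical rate is $1/\log^* n$, where $\log^*$ is the iterated logarithm. Stalls of probability at most $(1+o(1))/\log^* n$, depending on time and on the state of the network, can make the number of customers at times $2^i$ tend to infinity in probability, and the constant $1$ is optimal. The bounds that work for all ergodic kernels are exactly those that are $O(1/\log n)$.
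\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec.introduction}

A stochastic network with no steady state may still contain parts that settle down. The classical case is a Jackson network with some overloaded or critically loaded nodes, whose other nodes converge to a product form \cite{GM,SDH}. Adan, Foss, Shneer and Weiss \cite{AFSW} found a general principle behind this. They consider a Markov chain $X=(X_1,X_2)$ in which $X_1$ moves according to an ergodic kernel $P$ as long as all coordinates of $X_2$ are positive. They prove that $X_1$ is \emph{locally stable}, meaning that its law converges to the stationary law $\pi$ of $P$, if $X_2(n)\to\infty$ almost surely. If $X$ is monotone, convergence in probability is enough. They also give an example in which local stability fails without monotonicity. There, $X_1$ receives a jump of infinite mean each time $X_2$ is at zero.

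One might hope that the large jumps are to blame, and that monotonicity is not needed when the boundary behaviour is gentle. We test this on chains in which $X_1$ does not move at all while $X_2$ has a zero coordinate. We then say that $X_1$ is \emph{stalled}. A queue with an attached inventory and lost sales behaves in this way when it is out of stock \cite{SSDKS}. Stalls leave the order in which $X_1$ visits its states unchanged, and affect only the timing. Write
\[
p_n=\PP(X_1 \mbox{ is stalled at time } n),\qquad
\Delta=\limsup_{n\to\infty}\ \sup_B\big|\PP(X_1(n)\in B)-\pi(B)\big| ,
\]
so that local stability means $\Delta=0$. If $X_2(n)\to\infty$ in probability, then $p_n\to0$.

We show that, unless $P$ is uniformly ergodic, a rate of decay of $p_n$ is needed, and we find this rate. Proposition \ref{p.criterion} gives, for every ergodic $P$, a necessary and sufficient condition on a sequence $a_n\downarrow0$ for the bound $p_n\le a_n$ to guarantee local stability. Proposition \ref{p.constant} bounds $\Delta$ under a moment condition on return times, and provides examples which show that, for standard queues, even the constant in this bound is sharp. Proposition \ref{p.extremes} treats the best and the worst kernels. Proposition \ref{p.lazy} shows that no rate is needed if $X$ is lazy and the return times of $P$ have a finite moment of order greater than one. These results are proved in Section \ref{sec.results}. Section \ref{sec.examples} first describes what they say for two queueing models.

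For stalled chains, the coupling of \cite{AFSW} gives local stability when the stalls eventually cease, and so when $\sum_n p_n<\infty$. We know of no earlier sharp condition on $p_n$. Several of our tools come from related problems. Craiu et al.\ \cite{CGLMRR} study ergodic chains that an adversary modifies on a bounded set of states. Like them, and like Pemantle and Rosenthal \cite{PR}, we use a last-exit decomposition. Coupling over a final stretch of fixed length is standard for adaptive Monte Carlo algorithms \cite{RR}. Aiming many rare interventions at one target time is an idea from a counterexample in \cite{PR}. Alexander \cite{A} and Gurel-Gurevich, Peres and Zeitouni \cite{GPZ} control the holding probability of a random walk so as to place it at a given site at a given time. In particular, \cite{GPZ} lets the walk run until it reaches a favourable state and then slows it down, on blocks counted backwards from the target time. In those two papers the holding probability is bounded at each step given the past, whereas we bound only its expectation.

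\section{Examples of stalled systems}
\label{sec.examples}

\subsection{Jackson networks}
\label{sec.jackson}

Let $P$ be the uniformised kernel of a stable open Jackson network of single-server nodes, for instance of an $M/M/1$ queue, and let $|x|$ be the number of customers in state $x$. Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to obtain a value at most $1$. Then every stalled network with $p_n\to0$ satisfies
\begin{equation}\label{eq.jackson}
\Delta\le\limsup_{n\to\infty}p_n\log^*n ,
\end{equation}
and for each $c\in(0,1]$ there is one for which both sides equal $c$. In the example with $c=1$, $|X_1(2^i)|\to\infty$ in probability.

The iterated logarithm arises as follows. The network is crowded at time $n$ if it holds $2w$ customers at time $n-w$, with $w$ large. Such a level is reached spontaneously within $e^{O(w)}$ steps, and a stall can then preserve it until time $n-w$. One window of the form $[n-e^{O(w)},n-w)$ is therefore enough. About $\log^*n$ disjoint windows of this form fit before time $n$, and if one of them is chosen at random, each particular time is unlikely to be stalled. The bound \eqref{eq.jackson} says that no other scheme does better.

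Both claims are instances of Proposition \ref{p.constant} with $\phi(x)=e^x$. The network is geometrically ergodic \cite{FMMS}, so its return time to the empty state has a finite exponential moment \cite[Theorem 15.0.1]{MT}. At most one customer leaves per step. Finally, each step is an arrival with a fixed probability $\lambda>0$. Hence, from any state, the probability of staying below level $r$ for $e^{\Gamma r}$ steps is at most $(1-\lambda^r)^{\lfloor e^{\Gamma r}/r\rfloor}$, which tends to zero if $e^\Gamma>1/\lambda$.

\subsection{A queue with heavy-tailed batches}
\label{sec.heavy}

Let $P$ be the kernel of $Y(t+1)=\max\{0,Y(t)+\xi_t-1\}$, where the $\xi_t\in\Z_+$ are i.i.d., $\EE\xi_t<1$, and $\PP(\xi_t>x)\sim Cx^{-\beta}$ with $C>0$ and $\beta>1$. Here every stalled queue with $p_n\to0$ satisfies
\[
\Delta\le\frac1{\log\beta}\,\limsup_{n\to\infty}p_n\log\log n ,
\]
and the constant $1/\log\beta$ cannot be lowered.

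To see this, apply Proposition \ref{p.constant} with $\phi(x)=2x^{q}$, $q>1$, for which $\phi^*(n)\sim\log\log n/\log q$, and let $q\to\beta$ from either side. For a random walk with negative mean, the first weak descending ladder epoch has a finite $q$th moment if the positive part of the step does \cite{Gut}. So part (i) applies for $q<\beta$. Part (ii) applies for $q>\beta$, since then $\PP(\xi_t\le r)^{\lfloor 2r^q\rfloor}\to0$.

\section{Local stability of stalled Markov chains}
\label{sec.results}

Time is discrete, and intervals of time are sets of integers. Let $P$ be an ergodic (irreducible, aperiodic and positive recurrent) kernel on $S\subseteq\Z_+^k$, with stationary law $\pi$. Under $\PP_x$, $Y$ is a chain with kernel $P$ started at $x$. Fix a state $o\in S$ and put
\[
\tau=\min\{t\ge1:Y(t)=o\},\qquad T(u)=\PP_o(\tau>u).
\]
Since $\EE_o\tau<\infty$, we have $\sum_uT(u)<\infty$ and $uT(u)\to0$.

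A \emph{stalled version} of $P$ is a time-homogeneous Markov chain $X(n)=(X_1(n),X_2(n))$ on a subset of $S\times\Z_+^m$, with a given initial state, such that:
\begin{enumerate}
\item every coordinate of $X_2(n)$ tends to infinity in probability;
\item if all coordinates of $X_2(n)$ are positive, then $X_1(n+1)$ has conditional law $P_{X_1(n),\,\cdot}$;
\item otherwise $X_1(n+1)=X_1(n)$.
\end{enumerate}
We call time $n$ \emph{active} in the situation of Condition 2 and \emph{stalled} in that of Condition 3. Conditions 1 and 2 correspond to the hypotheses of \cite[Proposition 2]{AFSW}, and Condition 3 takes the place of monotonicity. Our upper bounds on $\Delta$ use Condition 1 only through its consequence $p_n\to0$.

We describe our examples by means of a memory variable $b(t)\in\Z_+$ with $b(0)=0$. Whether $t$ is stalled will be a function of $(t,X_1(t),b(t))$, and $b(t+1)$ will be drawn from a law that depends only on $(t,b(t),X_1(t+1))$. Any such rule with $p_t\to0$ gives a stalled version with $m=2$, on setting
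\begin{equation}\label{eq.encode}
X_2(t)=\big(2^t3^{b(t)},\ (t+1)\,{\mathbf 1}\{t\mbox{ is active}\}\big),
\end{equation}
because the first coordinate determines $t$ and $b(t)$.

The proofs rest on a few observations. Fix a horizon $n$, and let $X_1$ move according to $P$, without stalls, from time $n$ on. For $t\le n$, the \emph{chain read from $t$} consists of $X_1(t)$ followed by the values $X_1(u+1)$ for the successive active times $u\ge t$. These times are finite stopping times. Hence, given $X(0),\ldots,X(t)$, the chain read from $t$ is a Markov chain with kernel $P$ started at $X_1(t)$. Let
\[
A_n=\min\{u\in[0,n]:X_1(n-u)=o\},\qquad \min\emptyset=\infty .
\]
Reading the chain from $n-u$ gives
\begin{equation}\label{eq.active}
\PP\big(A_n=u,\ [n-u,n)\mbox{ contains at least }r\mbox{ active times}\big)\le T(r).
\end{equation}
By Markov's inequality, for a finite non-empty set $B$ of times and $\rho>0$,
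\begin{equation}\label{eq.markov}
\PP\big(\mbox{more than }\rho|B|\mbox{ times in }B\mbox{ are stalled}\big)\le\rho^{-1}\max_{t\in B}p_t .
\end{equation}
From now on we write $h=\lfloor n/2\rfloor$.

\begin{lemma}\label{l.age}
For every stalled version, $\PP(A_n>h)\to0$ and $\Delta=\lim_{L\to\infty}\limsup_{n\to\infty}\PP(A_n>L)$.
\end{lemma}

\begin{proof}
Either more than half of the times in $[n-h,n)$ are stalled, or at least $h/2$ of them are active. Using \eqref{eq.markov}, \eqref{eq.active} and, for the event $A_n=\infty$, the chain read from $0$, we get
\[
\PP(A_n>h)\le2\sup_{t\ge h}p_t+nT(h/2)+\PP_{X_1(0)}(\tau>h/2)\to0 .
\]

Let $d_n$ be the total variation distance between the law of $X_1(n)$ and $\pi$. For fixed $r$, the path of $X_1$ on $[n-r,n]$ agrees with the chain read from $n-r$, except on an event of probability at most $p_{n-r}+\cdots+p_{n-1}=o(1)$. Take $r=K+L$ and apply the Markov property of that chain at its first visit to $o$. This gives
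\[
d_n\le\PP(A_{n-K}>L)+\sup_{t\ge K}\sup_B|\PP_o(Y(t)\in B)-\pi(B)|+o(1).
\]
Taking $r=L$ instead gives
\[
\PP(A_n>L)\le d_{n-L}+\PP_\pi\big(Y(t)\ne o\mbox{ for all }t\le L\big)+o(1).
\]
In both inequalities let $n\to\infty$, and then $K,L\to\infty$.
\end{proof}

The threshold depends on how hard it is to reach states from which the return to $o$ is slow. For an integer $\ell\ge1$ let
\[
H_\ell=\{x\ne o:\PP_x(\tau>\ell)>1/2\},\qquad G(\ell)=\PP_o(Y\mbox{ enters }H_\ell\mbox{ before time }\tau).
\]
The strong Markov property gives $G(\ell)\le2T(\ell)$. For $a>0$ define
\begin{equation}\label{eq.scales}
\ell_0=1,\qquad \ell_{j+1}=2\ell_j+\left\lfloor\frac{a}{G(\ell_j)}\right\rfloor,\qquad N(a,n)=\min\{j:\ell_j>n\}.
\end{equation}
If $G(\ell_j)=0$, the sequence ends with $\ell_{j+1}=\infty$.

\begin{proposition}\label{p.criterion}
Let $P$ be any ergodic kernel. Let $a_n>0$ be non-increasing with limit $0$, and put
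\[
\kappa=\limsup_{n\to\infty}a_nN(a_n,n)\in[0,\infty].
\]
\begin{enumerate}
\item[(i)] Every stalled version of $P$ with $p_n\le a_n$ for all $n$ has $\Delta\le11\kappa$.
\item[(ii)] Some stalled version of $P$, with $m=2$ and $p_n\le a_n$ for all $n$, has $\Delta\ge\frac13\pi_o\min\{\kappa,1\}$.
\end{enumerate}
Thus the bound $p_n\le a_n$ guarantees local stability if and only if $a_nN(a_n,n)\to0$.
\end{proposition}

\begin{proof}
(i) Fix $L\ge2$ and a large $n$. Use the sequence \eqref{eq.scales} with $a=a_h$, and write $N=N(a,h)$. For $s\in\{1,2,4,\ldots\}$ with $2s\le h$, let $B_s=[n-2s,n-s)$. Call this block \emph{heavy} if more than half of its $s$ times are stalled. This event is determined before time $n-s$, and by \eqref{eq.markov} its probability is at most $2a$.

On the event $\{L<A_n\le h\}$, let $j<N$ be such that $\ell_j\le A_n<\ell_{j+1}$, and let $s^*$ be the power of two with $2s^*\le A_n<4s^*$. At least one of three cases occurs.

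\emph{Case 1: $B_{s^*}$ is not heavy.} Then $[n-A_n,n)$ contains at least $s^*/2>A_n/8$ active times. By \eqref{eq.active}, this case has probability at most $\sum_{u>L}T(u/8)$.

\emph{Case 2: $X_1$ visits $H_{\ell_j}$ during $[n-A_n,n]$.} Reading the chain from $n-u$ shows that each value $u\in[\ell_j,\ell_{j+1})$ of $A_n$ contributes at most $G(\ell_j)$. If $u<2\ell_j$, this is at most $2T(u/2)$. The remaining values of $u$ in this interval contribute at most $a$ together, by \eqref{eq.scales}. So this case has probability at most $aN+2\sum_{u>L}T(u/2)$.

\emph{Case 3: $B_{s^*}$ is heavy, and $X_1$ avoids $H_{\ell_j}$ during $[n-A_n,n]$.} Let $s_j$ be the least element of $\{1,2,4,\ldots\}$ that exceeds $\ell_j/4$, so that $s_j\le s^*$. Let $i\ge0$ be the least integer for which $B_s$, with $s=2^is_j$, is heavy. Then $s\le s^*$, so $X_1$ avoids $H_{\ell_j}\cup\{o\}$ during $[n-s,n]$.

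If $i\ge4$, the block $B_{s/2}=[n-s,n-s/2)$ is not heavy, and so contains at least $s/4>2^{i-4}\ell_j$ active times. The chain read from $n-s$ therefore starts outside $H_{\ell_j}\cup\{o\}$ and stays outside for $2^{i-4}\ell_j$ steps. From any state outside this set, $Y$ hits $o$ within $\ell_j$ steps with probability at least $1/2$. Given the history up to time $n-s$, such a stay thus has probability at most $2^{-2^{i-4}}$. For $i<4$ we use only that $B_s$ is heavy. Summing over the possible pairs $(j,i)$, we find that this case has probability at most
\[
N\cdot2a\Big(4+\sum_{i\ge4}2^{-2^{i-4}}\Big)\le10\,aN .
\]

Adding the three bounds,
\[
\PP(L<A_n\le h)\le11\,a_hN(a_h,h)+3\sum_{u>L}T(u/8),
\]
and (i) follows from Lemma \ref{l.age}.

(ii) If $\kappa=0$, a version without stalls will do. Otherwise choose target times $n_1,n_2,\ldots$ with $n_{i+1}>2n_i$, along which $a_nN(a_n,n)\to\kappa$. For a target $n$, use \eqref{eq.scales} with $a=a_n$ and define the windows
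\[
W_j=[n-\ell_{j+1},n-\ell_j),\qquad j_0\le j\le N(a,n)-3,\qquad\mbox{where } j_0=\lceil a^{-1/2}\rceil .
\]
Their number $J$ satisfies $aJ\to\kappa$ along the targets, so we may assume that $J\ge1$ for every target. Since $2\ell_{N(a,n)-2}\le\ell_{N(a,n)-1}\le n$, the windows lie in $[n/2,n)$. In particular, all windows of all targets are disjoint. For each window, $G(\ell_j)>0$ and $|W_j|=\ell_j+\lfloor a/G(\ell_j)\rfloor\ge a/G(\ell_j)$. Hence
\[
q_j=\frac{a}{|W_j|\,G(\ell_j)}\le1 .
\]

The rule is as follows. If $t\in W_j$ and $X_1(t)=o$, toss a new coin and set $b(t)=1$ with probability $q_j$, and $b(t)=0$ otherwise. If $X_1(t)\ne o$ and $t-1,t$ lie in the same window, set $b(t)=b(t-1)$. In all other cases set $b(t)=0$. Time $t$ is stalled exactly when it lies in a window $W_j$, $b(t)=1$ and $X_1(t)\in H_{\ell_j}$. Note that a stall, once begun, lasts to the end of its window.

A stall at $t\in W_j$ requires a time $u\in W_j$ such that $X_1(u)=o$, $b(u)=1$, and the chain read from $u$ enters $H_{\ell_j}$ before returning to $o$. Therefore
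\[
p_t\le|W_j|\,q_j\,G(\ell_j)=a_n\le a_t .
\]
Outside the windows $p_t=0$. By \eqref{eq.encode} we have a stalled version that obeys the required bound.

For $u\in W_j$, let $E_u$ be the event that the three requirements just listed hold and that, after entering $H_{\ell_j}$, the chain read from $u$ avoids $o$ for a further $\ell_j$ steps. By the definition of $H_{\ell_j}$,
\[
\PP(E_u)\ge\tfrac12\,q_j\,G(\ell_j)\,\PP(X_1(u)=o).
\]
Because of the stall, none of these further steps starts before time $n-\ell_j$. So $A_n=n-u$ on $E_u$. The events $E_u$ are therefore disjoint, and
\[
\PP(A_n>\ell_{j_0})\ge\frac{aJ}2\,\inf_{u\ge n/2}\PP(X_1(u)=o).
\]
Along the targets, $\ell_{j_0}\ge2^{j_0}\to\infty$. Also $\liminf_u\PP(X_1(u)=o)\ge\pi_o-\Delta$. Lemma \ref{l.age} now gives $\Delta\ge\frac12\min\{\kappa,1\}(\pi_o-\Delta)$, which implies (ii).
\end{proof}

With more information on $P$ we can identify the constant as well as the rate. Call a non-decreasing function $\phi:[0,\infty)\to[0,\infty)$ a \emph{gauge} if $\phi(1)\ge2$ and $\phi(x)/x$ is non-decreasing and unbounded on $[1,\infty)$. Write $\phi^j$ for its $j$th iterate, and put
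\[
\phi^*(n)=\min\{j\ge0:\phi^j(1)\ge n\}.
\]
Then $\phi^*(n)\to\infty$, $\phi^*(2n)\le\phi^*(n)+1$ and $\phi^*(n)=o(\log n)$. For $\phi(x)=e^x$ we have $\phi^*=\log^*$. For $x\in S$, let $|x|$ be the sum of its coordinates.

\begin{proposition}\label{p.constant}
Let $P$ be ergodic and let $\phi$ be a gauge.
\begin{enumerate}
\item[(i)] If $\EE_o\phi(\gamma\tau)<\infty$ for some $\gamma>0$, then every stalled version of $P$ has $\Delta\le\limsup_np_n\phi^*(n)$.
\item[(ii)] Suppose that $|Y|$ decreases by at most one per step and that, for some $\Gamma\ge1$,
\[
\varepsilon(r):=\sup_{x\in S}\PP_x\big(|Y(t)|<r\mbox{ for all }t\le\phi(\Gamma r)\big)\to0\quad\mbox{as }r\to\infty .
\]
Then for each $c\in(0,1]$ there is a stalled version of $P$, with $m=2$, such that
\[
\limsup_{n\to\infty}p_n\phi^*(n)\le c\qquad\mbox{and}\qquad\liminf_{i\to\infty}\PP(|X_1(2^i)|>M)\ge c\quad\mbox{for every }M .
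\]
In particular, $\Delta\ge c$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first check that a constant factor inside $\phi$ hardly changes the number of iterations. Let $\alpha>0$ and $D_{j+1}=\phi(\alpha D_j)$, where $\alpha D_0\ge1$ and $D_1\ge2D_0$. Then $D_{j+1}\ge2D_j$ for all $j$, and we claim that
\begin{equation}\label{eq.count}
\#\{j:D_j\le n\}\sim\phi^*(n).
\end{equation}
Let $f$ be the smaller and $g$ the larger of the functions $\phi(x)$ and $\phi(\alpha x)$, so that $g(x)=f(Kx)$ for some $K\ge1$. Fix an integer $r\ge1$. For large $x$ and all $v\ge1$ we have $f(vx)\ge vf(x)$. Hence $f(K^rx)\ge K^{r-1}g(x)$, and by induction $f^r(K^rx)\ge g^r(x)$. For large $x$ we also have $f(x)\ge K^rx$, and therefore
\[
f^r(x)\le g^r(x)\le f^{r+1}(x).
\]
The numbers of iterations of $f$ and of $g$ needed to exceed $n$ thus agree up to a factor $1+1/r$ and a bounded term. Changing the starting point of a divergent sequence of iterates adds another bounded term. Since $r$ is arbitrary, \eqref{eq.count} follows.

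(i) Fix $\delta\in(0,1)$ and a large integer $L$. Put $D_0=L$, $D_{j+1}=\phi(\gamma\delta D_j)$ and $w_j=\lceil D_j\rceil$. Suppose that $D_j\le A_n<D_{j+1}$ and $A_n\le h$, so that $w_j\le A_n\le h$. Either more than $(1-\delta)w_j$ times in $[n-w_j,n)$ are stalled, or at least $\delta D_j$ of them are active. By \eqref{eq.markov} and \eqref{eq.active},
\[
\PP(D_j\le A_n<D_{j+1},\ A_n\le h)\le\frac{1}{1-\delta}\sup_{t\ge h}p_t+D_{j+1}T(\delta D_j).
\]
The sum of $D_{j+1}$ over those $j$ with $\delta D_j<\tau$ is empty if $\tau\le\delta L$. Otherwise it is at most twice its last term, and so at most $2\phi(\gamma\tau)$. Hence
\begin{equation}\label{eq.main}
\PP(L\le A_n\le h)\le\frac{\#\{j:D_j\le h\}}{1-\delta}\,\sup_{t\ge h}p_t+2\,\EE_o[\phi(\gamma\tau);\,\tau>\delta L].
\end{equation}
Let $n\to\infty$, using \eqref{eq.count} and the inequality $\phi^*(h)\sup_{t\ge h}p_t\le\sup_{t\ge h}p_t\phi^*(t)$. Then let $L\to\infty$, apply Lemma \ref{l.age}, and let $\delta\to0$.

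(ii) Put $D_0=1$, $D_{j+1}=\phi(8\Gamma D_j)$ and $w_j=\lceil D_j\rceil\le2D_j$. Then
\begin{equation}\label{eq.width}
w_{j+1}\ge\phi(4\Gamma w_j)\ge2\phi(2\Gamma w_j)\ge w_j+\phi(2\Gamma w_j).
\end{equation}
For $i\ge1$, let $J_i$ be the number of $j\ge0$ with $w_{j+1}\le2^{i-1}$. By \eqref{eq.count}, $J_i\sim\phi^*(2^i)$. At time $2^{i-1}$ draw a new value of $b$, independently of the past, and keep it throughout $[2^{i-1},2^i)$. It takes each of the values $1,\ldots,J_i$ with probability $c/J_i$, and is $0$ otherwise. A time $t\in[2^{i-1},2^i)$ is stalled exactly when, for some $j\ge0$,
\[
b(t)=j+1,\qquad t\in[2^i-w_{j+1},2^i-w_j)\qquad\mbox{and}\qquad|X_1(t)|\ge2w_j .
\]
Time $0$ is active. The windows are disjoint, so $p_t\le c/J_i$ on $[2^{i-1},2^i)$ whenever $J_i\ge1$. This gives the first assertion.

Given $b=j+1$, the component $X_1$ moves freely in the chosen window until $|X_1|\ge2w_j$, and then waits for the window to end. By \eqref{eq.width}, $|X_1(2^i-w_j)|\ge2w_j$ with conditional probability at least $1-\varepsilon(2w_j)$. In that case $|X_1(t)|\ge w_j$ for all $t\in[2^i-w_j,2^i]$. Thus, for fixed $M$ and $r\ge0$, and any initial value of $X_1$,
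\begin{equation}\label{eq.escape}
\PP(|X_1(2^i-r)|>M)\ge\frac c{J_i}\sum_{j<J_i:\ w_j>\max\{M,r\}}\big(1-\varepsilon(2w_j)\big)\to c\quad\mbox{as }i\to\infty .
\end{equation}
The case $r=0$ is the second assertion.
\end{proof}

\begin{remark}
Under the hypotheses of part (ii), let $a_n\downarrow0$ and $\limsup_na_n\phi^*(n)>c$. Then $a_{2^i}\ge c/J_i$ for infinitely many $i$. Keeping $b=0$ for the other values of $i$ gives a version with $p_n\le a_n$ and $\Delta\ge c$. Together with part (i), this shows that the criterion of Proposition \ref{p.criterion} reads $a_n=o(1/\log^*n)$ in Section \ref{sec.jackson}, and $a_n=o(1/\log\log n)$ in Section \ref{sec.heavy}.
\end{remark}

\begin{remark}
The example in part (ii) can be made irreducible. Regard $t$ in \eqref{eq.encode} as an internal clock. At each step, independently with probability $4^{-t-1}$, reset the clock and the memory to $0$ instead of updating them, while $X_1$ moves as before. A reset is possible from every state, and consecutive resets allow $X_1$ to follow any path of $P$. So the chain is irreducible on the set of states that it can reach.

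Let $R$ be the last time at which the clock reads $0$. The gap to the next reset equals $g\ge1$ with probability at most $4^{-g}$, and $\sum_{g\ge1}(3/8)^g<1$, so $\EE(3/2)^R<\infty$. Given $R$ and $X_1(R)$, the process after time $R$ is the original example started from $X_1(R)$. Since $\PP(R>n/2)$ is exponentially small, the first assertion of (ii) remains true. The second follows from \eqref{eq.escape} and Fatou's lemma.
\end{remark}

We now find the two ends of the range of possible thresholds.

\begin{proposition}\label{p.extremes}
\mbox{}
\begin{enumerate}
\item[(i)] All stalled versions of an ergodic kernel $P$ are locally stable if and only if $P$ is uniformly ergodic.
\item[(ii)] Let $a_n>0$ be non-increasing with limit $0$. The bound $p_n\le a_n$ guarantees local stability for the stalled versions of every ergodic kernel if and only if $a_n=O(1/\log n)$.
\end{enumerate}
\end{proposition}

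\begin{proof}
(i) An ergodic $P$ is uniformly ergodic if and only if $\sup_x\EE_x\tau<\infty$ \cite[Theorem 16.0.2]{MT}. This holds if and only if $H_\ell$ is empty for all large $\ell$. By irreducibility, $H_\ell$ is empty if and only if $G(\ell)=0$.

If $P$ is uniformly ergodic, $N(a,n)$ is therefore bounded in $a$ and $n$, and Proposition \ref{p.criterion}(i) applies with $a_n=2^{-n}+\sup_{t\ge n}p_t$. (This direction also follows directly from the coupling argument of \cite{RR}.) Otherwise $G(\ell)>0$ for all $\ell$, so $N(a,n)\to\infty$ for each fixed $a$. Choose $n_1<n_2<\cdots$ with $N(1/i,n_i)\ge i$, and let $a_n=1/\min\{i:n_i\ge n\}$. Then $\kappa\ge1$, and Proposition \ref{p.criterion}(ii) applies.

(ii) Given $P$, choose $x_i\uparrow\infty$ with $\EE_o[\tau;\tau\ge x_i]\le2^{-i}$. Then $\phi(x)=x\,(2+\#\{i:x_i\le x\})$ is a gauge with $\EE_o\phi(\tau)<\infty$. Since $\phi^*(n)=o(\log n)$, Proposition \ref{p.constant}(i) shows that $a_n=O(1/\log n)$ is sufficient.

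Conversely, let $\limsup_na_n\log n=\infty$. Choose $n_1<n_2<\cdots$ so that
\[
\alpha_i:=a_{n_i}\le1\qquad\mbox{and}\qquad\log_2n_i\ge K_i:=(i+2)\lceil1/\alpha_i\rceil .
\]
Define $P$ on $\Z_+$ by $P_{x,x-1}=1$ for $x\ge1$ and
\[
P_{0,2^s}=\sum_{i:\,K_i\ge s}\alpha_i2^{-i-s},\qquad s\ge1,
\]
with the remaining probability, which is positive, assigned to $P_{0,0}$. The jumps from $0$ are unbounded and have mean $\sum_i\alpha_i2^{-i}K_i<\infty$, so $P$ is ergodic. With $o=0$ we have $H_\ell=\{x:x>\ell\}$. For $1\le\ell<2^{K_i}$, the jump to the power of two in $(\ell,2\ell]$ shows that $G(\ell)\ge\alpha_i2^{-i-1}/\ell$. The sequence \eqref{eq.scales} with $a=\alpha_i$ thus satisfies $\ell_{j+1}\le2^{i+2}\ell_j$ as long as $\ell_j<2^{K_i}$. Hence $\ell_{\lceil1/\alpha_i\rceil}\le2^{K_i}\le n_i$, so $\alpha_iN(\alpha_i,n_i)\ge1$. Again $\kappa\ge1$, and Proposition \ref{p.criterion}(ii) completes the proof.
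\end{proof}

Our examples keep exact time. For the models of Section \ref{sec.examples}, the noise in the clock that comes from laziness is enough to restore local stability.

\begin{proposition}\label{p.lazy}
Suppose that $P$ is ergodic and $\EE_o\tau^\beta<\infty$ for some $\beta>1$. Let $X$ be a stalled version of $P$ such that, for some $\eta\in(0,1)$, $\PP(X(n+1)=z\,|\,X(n)=z)\ge\eta$ for all states $z$. Then $X_1$ is locally stable.
\end{proposition}

\begin{proof}
Let $L=\lceil n^{1/4}\rceil$ and $K=\lceil n^{1/3}\rceil$. Apply \eqref{eq.main} with this $L$, $\phi(x)=2x^\beta$, $\gamma=1$ and $\delta=1/2$. For large $n$ we have $D_{j+1}\ge D_j^{(1+\beta)/2}$, so the number of $j$ with $D_j\le h$ stays bounded. Together with Lemma \ref{l.age}, this gives $\PP(A_n\ge L)\to0$.

So, with probability tending to one, $X_1$ visits $o$ during $[n-L,n]$. Given the time of the first such visit, the chain read from that time (with horizon $n+K$) has kernel $P$ and starts at $o$. Fix $x\in S$. The number of its first $K$ states that equal $x$ differs from the number of visits of $X_1$ to $x$ during $[n,n+K)$ by at most $2L+2Z$, where $Z$ is the number of stalled times in $[n-L,n+K)$. Since $L=o(K)$ and $\EE Z=o(K)$, the ergodic theorem gives
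\begin{equation}\label{eq.average}
\frac1K\sum_{t=n}^{n+K-1}\PP(X_1(t)=x)\to\pi_x .
\end{equation}

The kernel of $X$ can be written as $\eta I+(1-\eta)Q$ with $Q$ stochastic. So $X(t)$ is distributed as a chain with kernel $Q$ after an independent ${\rm Bin}(t,1-\eta)$ number of steps. By unimodality, the total variation distance between ${\rm Bin}(t,1-\eta)$ and ${\rm Bin}(t+1,1-\eta)$ is at most the largest atom of the former, which is $O(t^{-1/2})$. Each term in \eqref{eq.average} therefore differs from $\PP(X_1(n)=x)$ by $O(Kn^{-1/2})=o(1)$. Thus $\PP(X_1(n)=x)\to\pi_x$ for all $x$, and Scheff\'e's lemma gives $\Delta=0$.
\end{proof}

\begin{remark}
Every continuous-time chain with bounded rates has a uniformisation that is lazy in the sense of Proposition \ref{p.lazy}. The thresholds of Section \ref{sec.examples} should therefore be read as statements about slotted systems. In our examples the stalls depend on $X_1$, and $X_2$ has two coordinates and unbounded jumps. We have not determined the threshold when $m=1$, or when $X$ is a random walk with bounded jumps that is homogeneous on each face of the orthant.
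\end{remark}

\end{document}
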